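\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\onehalfspacing

\title{A Devil's Staircase in the Convergence Rate of a Minimax Algorithm for Non-IID Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact local convergence rates of the minimax algorithm of Xu and Xuan at a sharp minimizer, for nonlinear and possibly nonconvex losses in any dimension. The worst-case rate is an explicit devil's staircase with values in $[1/4,1/2)$. In the nondegenerate case it depends only on the smallest Lagrange multiplier. The rate from a typical starting point is given by a second explicit formula, with values in $[1/8,1/4)$. It equals $1/8$ precisely when the two slopes of the objective along the line of approach are within a factor of two of each other.
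\end{abstract}

\section{Introduction}

When data come in groups with different distributions, one may fit a model by minimizing the largest of the mean losses of the groups~\cite{xx19}. This is a finite minimax problem. If enough groups tie at the solution, as is usual in Chebyshev regression, the objective grows linearly in every direction, and the minimizer is called sharp.

In~\cite{xx25}, Xu and Xuan proposed an algorithm for such problems, but gave no convergence rate. Their direction is that of the linearization method~\cite{psh}, and methods of this type converge quadratically to a sharp minimizer when the full step is taken (see e.g.~\cite{bf,cromme}). Xu and Xuan, however, normalize the direction and then halve a step of length one. Every move therefore has a power of two as its length, and the algorithm has to spell out its distance to the solution as a signed binary expansion. How many binary places does it gain per iteration?

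Related questions have been studied for special functions and in one variable. Lewis and Overton~\cite{lo} described a quasi-Newton method on $|x|$ by an alternating binary expansion, and Asl and Overton~\cite{ao} analyzed gradient descent with a line search on a family of piecewise linear functions. Rescaling a search algorithm into a dynamical system, and comparing its worst-case and ergodic rates, is the approach of Pronzato, Wynn and Zhigljavsky~\cite{pwz}. The closest result on signed binary expansions is due to Dajani and Kalle~\cite{dk}, who computed typical digit frequencies for symmetric rounding rules. The line search of~\cite{xx25} produces a family of asymmetric rules, which meets their family in a single point.

In this paper, we answer the question in every dimension. Let $\beta(u)\in(0,1)$ measure the imbalance between the slopes of the objective at the minimizer $x^*$ in the directions $\pm u$, and let $\beta^*$ be its maximum. Under mild regularity hypotheses we prove that
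$$\sup_{\text{runs}}\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=2^{-1/\rho(\beta^*)},$$
where $\rho$ is a devil's staircase (Theorem~\ref{th-worst}). We also prove that a typical run approaches $x^*$ along a line with some direction $v$, and that
$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=2^{-1/\delta(\beta(v))},$$
where $\delta$ is explicit and is affine on each step of the staircase (Theorem~\ref{th-typical}). To our knowledge, these formulas are new even for the maximum of two linear functions of one variable with slopes of different sizes.

\section{Preliminaries}

The problem under study is
$$\min_{x\in\mathbb{R}^n}\Phi(x),\qquad \Phi(x)=\max_{1\leq j\leq N}f_j(x).$$
Write $\Lambda(x)=\{j\mid f_j(x)=\Phi(x)\}$. Two hypotheses are in force throughout.

\textbf{(H1)} Each $f_j$ belongs to $C^1(\mathbb{R}^n)$.

\textbf{(H2)} $\Phi$ has a unique global minimizer $x^*$, and $\Phi'(x^*;u)>0$ for all $u\neq0$.

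Here $\Phi'(x;d)=\max_{j\in\Lambda(x)}\langle\nabla f_j(x),d\rangle$ is the directional derivative~\cite[Lemma 2.1]{xx25}. A third hypothesis is needed only for the typical rate.

\textbf{(H3)} Either (a) the $f_j$ are real analytic near $x^*$, or (b) the $\nabla f_j$ are Lipschitz near $x^*$ and $\Lambda(x^*)$ has exactly $n+1$ elements.

We translate so that $x^*=0$ and $\Phi(0)=0$. We write $B_R$ for the closed ball of radius $R$ about $0$, and $|E|$ for the Lebesgue measure of a set $E$. Let $w$ be the least common modulus of continuity of the $\nabla f_j$ on a fixed small ball about $0$. It is subadditive, and $w(s)\leq Cs$ under (H3). The letter $C$ denotes constants that depend only on the problem.

Denote
$$\psi(u)=\Phi'(0;u),\qquad \beta(u)=\frac{\psi(-u)}{\psi(u)+\psi(-u)},\qquad \beta^*=\max_{\|u\|=1}\beta(u).$$
The function $\beta$ is Lipschitz on the unit sphere, $\beta(-u)=1-\beta(u)$, and $\frac12\leq\beta^*<1$. For small $y$ we have $\Lambda(y)\subset\Lambda(0)$ and
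\begin{equation}\label{taylor}
|\Phi(y)-\psi(y)|\leq\|y\|\,w(\|y\|).
\end{equation}
By (H2) and compactness, there is thus $\mu>0$ such that $\psi(y)\geq\mu\|y\|$ on $\mathbb{R}^n$ and $\Phi(y)\geq\mu\|y\|$ on $B_2$.

\begin{lemma}\label{lem-mult}
If $\Lambda(0)$ has $n+1$ elements, there is a unique probability vector $(\lambda_j^*)_{j\in\Lambda(0)}$ with $\sum_j\lambda^*_j\nabla f_j(0)=0$. Its smallest entry $\lambda_{\min}$ is positive, and $\beta^*=1-\lambda_{\min}$.
\end{lemma}

\begin{proof}
By (H2), the origin is interior to the convex hull of the $n+1$ active gradients. This hull is therefore a simplex, which gives existence, uniqueness and positivity. The map sending $u$ to the vector with entries $c_j=\langle\nabla f_j(0),u\rangle$ is an isomorphism onto the hyperplane $\sum_j\lambda_j^*c_j=0$. If $c_i$ is the smallest entry, then
$$\lambda_i^*\psi(-u)=\sum_{j\neq i}\lambda_j^*c_j\leq(1-\lambda_i^*)\psi(u),$$
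that is, $\beta(u)\leq1-\lambda_i^*$. Equality holds when $c_i=\lambda_i^*-1$ and $c_j=\lambda_i^*$ for $j\neq i$.
\end{proof}

We now introduce the two functions that appear in the rates. For $0<t<1$, set
$$S(t)=\sum_{k\geq1}2^{-\lfloor k/t\rfloor},\qquad Q(t)=\sum_{k\geq1}k\,2^{-\lfloor k/t\rfloor}.$$
The right limits $S(t+)$ and $Q(t+)$ are the same sums with $\lceil k/t\rceil-1$ in place of $\lfloor k/t\rfloor$. From now on, $a/q$ denotes a reduced fraction in $(0,1)$. Writing $2^{-\lfloor k/t\rfloor}=\sum_{l>k/t}2^{-l}$ and grouping the pairs $(k,l)$ by their ratio, we get
\begin{equation}\label{jumps}
S(t)=\sum_{a/q<t}\frac1{2^q-1},\qquad Q(t)=\sum_{a/q<t}\frac{a\,2^q}{(2^q-1)^2}.
\end{equation}
So $S$ increases strictly from $0$ to $1$, purely by jumps, and $S(1-t)=1-S(t+)$. The intervals $I_t=[S(t),S(t+)]$ partition $(0,1)$, and $I_{1-t}=1-I_t$. Those with irrational $t$ are points, and those with rational $t$ have total length one. For example, $I_{1/2}=[\frac13,\frac23]$ and $I_{2/3}=[\frac57,\frac67]$.

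\begin{definition}
For $0<\beta<1$, let $\rho(\beta)$ be the number $t$ with $\beta\in I_t$, and let
$$\delta(\beta)=\frac13+\sum_{a/q>1/2}\frac{2a-q}{4(1-2^{-q})}\,\Big|I_{a/q}\cap\big[0,\max\{\beta,1-\beta\}\big]\Big|.$$
\end{definition}

\begin{remark}
The function $\rho$ is continuous, nondecreasing and locally constant almost everywhere, and $\rho(1-\beta)=1-\rho(\beta)$. This staircase is classical. It describes the ordered orbits of the doubling map~\cite{bs} and the rotation numbers of contracted rotations (see e.g.~\cite{ln}).
\end{remark}

\begin{lemma}\label{lem-delta}
Let $A$ be the function on $(0,1)$ that is affine on each $I_t$, with end values $Q(t)$ and $Q(t+)$. Then
$$\delta(\beta)=\tfrac14\big(A(\beta)+A(1-\beta)\big).$$
Moreover, $\delta$ is continuous and symmetric about $\frac12$, equals $\frac13$ on $[\frac13,\frac23]$, and increases strictly on $[\frac23,1)$ with limit $\frac12$.
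\end{lemma}

\begin{proof}
By \eqref{jumps},
$$A(\beta)=\sum_{a/q}\frac{a}{1-2^{-q}}\,\big|I_{a/q}\cap[0,\beta]\big|.$$
Hence $A(\beta)+A(1-\beta)$ is absolutely continuous and symmetric, with derivative $(2a-q)/(1-2^{-q})$ inside $I_{a/q}$. Its value at $\frac13$ is $Q(\frac12)+Q(\frac12+)=\frac49+\frac89=\frac43$. This proves the formula and the monotonicity. Finally, $A(0+)=0$ and $A(1-)=\sum_kk2^{-k}=2$.
\end{proof}

\section{Algorithm}

We recall Algorithm X of~\cite{xx25}, with the line search constants $c=\sigma=\frac12$ chosen there. We allow any starting point and assume that the quadratic program (QP) is solved exactly.

\renewcommand{\thealgorithm}{X}
\begin{algorithm}[H]
\caption{(Xu and Xuan)}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Let $f=(f_j(x_k))_j\in\mathbb{R}^N$, and let $G$ have rows $\nabla f_j(x_k)^T$
\State Let $\lambda$ minimize $\frac12\|G^T\lambda\|^2-f^T\lambda$ over probability vectors
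\State Put $p_k=-G^T\lambda$, and stop if $p_k=0$
\State Put $d_k=p_k/\|p_k\|$
\State Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$\Phi(x_k+\alpha d_k)<\Phi(x_k)+\tfrac12\alpha\,\Phi'(x_k;d_k)$$
\State Put $x_{k+1}=x_k+\alpha_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

We write $p_k=p(x_k)$, $d_k=d(x_k)$ and $\alpha_k=\alpha(x_k)$. A sequence generated by the algorithm is called a run.

\begin{remark}
By duality~\cite[Theorem 4.1]{xx25}, $p(x)$ is the unique solution of
\begin{equation}\label{sub}
\min_p\Big\{\max_{1\leq j\leq N}\{f_j(x)+\langle\nabla f_j(x),p\rangle\}+\tfrac12\|p\|^2\Big\},
\end{equation}
and $\lambda$ is supported on the indices that attain the maximum at $p(x)$. Since the solution is unique and locally bounded, $p$ is continuous. Also $p(0)=0$.
\end{remark}

\begin{remark}
Theorem 4.5 of~\cite{xx25} asserts that $\Phi'(x_k;d_k)\to0$. This fails at sharp minimizers. For instance, take $f_1(x)=(x-\frac43)^2$, $f_2(x)=(x+\frac23)^2$ and $x_0=0$, without translating. The iterates are dyadic rationals and never equal the minimizer $\frac13$, so $\Phi'(x_k;d_k)\leq-2$ for all $k$. We do not use that theorem or its consequences.
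\end{remark}

\section{Convergence Analysis}

We first describe a single iteration near the minimizer, then treat the worst case, and finally the typical case. Throughout, $e(x)=x+p(x)$ is the error of the full step.

\begin{theorem}\label{th-step}
Let $x=ru$ with $\|u\|=1$ and $r>0$ sufficiently small. Then $p(x)\neq0$, the line search terminates, and
\begin{equation}\label{dir}
\|e(x)\|\leq Crw(r),\qquad\|d(x)+u\|\leq Cw(r),
\end{equation}
\begin{equation}\label{step}
\frac{1+\beta(u)}2-Cw(r)\leq\frac r{\alpha(x)}\leq1+\beta(u)+Cw(r).
\end{equation}
\end{theorem}

\begin{proof}
For every $y$, the numbers $f_j(x)+\langle\nabla f_j(x),y-x\rangle$ and $f_j(0)+\langle\nabla f_j(0),y\rangle$ differ by at most $w(r)(r+\|y\|)$. Comparing the values of \eqref{sub} at $e-x$ and at $-x$, where $e=e(x)$, we obtain
$$\psi(e)-w(r)(r+\|e\|)+\tfrac12r^2-r\|e\|\leq rw(r)+\tfrac12r^2.$$
Hence $(\mu-w(r)-r)\|e\|\leq2rw(r)$, and \eqref{dir} follows.

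Let $d=d(x)$. For $j\in\Lambda(x)\subset\Lambda(0)$, \eqref{taylor} gives $|\langle\nabla f_j(0),u\rangle-\psi(u)|\leq2w(r)$. Therefore
$$\Phi'(x;d)=-\psi(u)+O(w(r))<0.$$
A trial step $\alpha\leq1$ passes the test if and only if
$$\Delta(\alpha)=\Phi(x+\alpha d)-\Phi(x)-\tfrac12\alpha\Phi'(x;d)<0.$$
In that case $\mu(\alpha-r)\leq\Phi(x+\alpha d)<\Phi(x)\leq Cr$, so $\alpha\leq C_0r$ for a constant $C_0\geq1$. For $\alpha\leq2C_0r$, \eqref{taylor} and \eqref{dir} give
$$\Delta(\alpha)=O(rw(r))+\begin{cases}-\frac12\alpha\psi(u),&\alpha\leq r,\\[2pt]\big(\psi(u)+\psi(-u)\big)\Big(\frac{1+\beta(u)}2\,\alpha-r\Big),&\alpha\geq r.\end{cases}$$
Thus the power of two in $(r/2,r]$ passes, and $r/2<\alpha(x)\leq C_0r$. The left inequality of \eqref{step} is trivial if $\alpha(x)\leq r$, and follows from $\Delta(\alpha(x))<0$ otherwise. The step $2\alpha(x)>r$ was tried and rejected, which gives the right inequality.
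\end{proof}

Along a run, as long as $x_k\neq0$, denote
$$r_k=\|x_k\|,\qquad u_k=x_k/r_k,\qquad\alpha_k=2^{-m_k}.$$
We say that step $k$ \textbf{overshoots} if $\alpha_k>r_k$. Let $s_0=1$, and let $s_{k+1}=-s_k$ if step $k$ overshoots and $s_{k+1}=s_k$ otherwise. Put $z_k=s_kr_k$ and $v_k=s_ku_k$, so that $x_k=z_kv_k$.

\begin{theorem}\label{th-local}
There is $\bar r>0$ such that every run starting in $B_{\bar r}$ stops at $0$ or converges to $0$. As long as its iterates are nonzero, $r_k$ decreases, $m_k$ increases strictly, $\frac12<r_k/\alpha_k<2$, and
\begin{equation}\label{drift}
|z_{k+1}-z_k+s_k\alpha_k|\leq C\alpha_kw(\alpha_k),\qquad\|v_{k+1}-v_k\|\leq\frac{C\alpha_kw(\alpha_k)}{r_{k+1}}.
\end{equation}
\end{theorem}

\begin{proof}
For small $r_k$, \eqref{step} confines $r_k/\alpha_k$ to a compact subset of $(\frac12,2)$. By \eqref{dir},
$$x_{k+1}=|r_k-\alpha_k|\,s_{k+1}v_k+O(\alpha_kw(\alpha_k)).$$
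This gives \eqref{drift}, and also $r_{k+1}\leq\kappa r_k$ with a fixed $\kappa<1$.

Suppose that $\alpha_{k+1}\geq\alpha_k$. Then $r_{k+1}/\alpha_k\geq\frac12(1+\beta(u_{k+1}))-o(1)$ as $\bar r\to0$. An overshoot would give $r_{k+1}/\alpha_k\leq\frac12+o(1)$, so there is none. Hence $u_{k+1}=u_k+o(1)$ and $r_{k+1}/\alpha_k\leq\beta(u_k)+o(1)$. Since $\beta^*<1$, this is impossible for small $\bar r$.
\end{proof}

The rate of a run is thus decided by the growth of $m_k$. The next theorem bounds it for every run. The idea is to charge an overshooting step one extra binary place.

\begin{theorem}\label{th-upper}
Every infinite run converging to $0$ satisfies
$$\limsup_{k\to\infty}\|x_k\|^{1/k}\leq2^{-1/\rho(\beta^*)}.$$
\end{theorem}

\begin{proof}
We may assume that $x_0\in B_{\bar r}$. Fix $t\in(\rho(\beta^*),1)$ and put $b_j=\lfloor j/t\rfloor$. Since $S(t)>\beta^*$, there is $J$ with $\sum_{j=1}^J2^{-b_j}>\beta^*$. Let $\hat m_k=m_k+1$ if step $k$ overshoots, and $\hat m_k=m_k$ otherwise. We claim that for every large $i$,
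\begin{equation}\label{claim}
\hat m_{i+j}-\hat m_i\geq b_j+1\quad\text{for some }1\leq j\leq J.
\end{equation}

Suppose that \eqref{claim} fails for infinitely many $i$, and let $i\to\infty$ through these values. Put $h=2^{-\hat m_i}$ and $\beta=\beta(u_{i+1})$. Then $2^{-\hat m_{i+j}}\geq2^{-b_j}h$ for $1\leq j\leq J$. So $r_i,\dots,r_{i+J}$ are all comparable to $h$, and \eqref{drift} gives $v_{i+j}=v_i+o(1)$ for these $j$.

If step $i$ does not overshoot, then $\beta(u_i)=\beta+o(1)$, and the right half of \eqref{step} gives $r_{i+1}\leq(\beta+o(1))\alpha_i$. If it overshoots, then $\beta(u_i)=1-\beta+o(1)$, and the left half gives $r_{i+1}\leq(\frac12\beta+o(1))\alpha_i$. In both cases,
\begin{equation}\label{budget}
r_{i+1}\leq(\beta+o(1))h.
\end{equation}
If none of the steps $i+1,\dots,i+J$ overshoots, then $r_{i+1}\geq(\sum_{j=1}^J2^{-b_j}-o(1))h$, contrary to \eqref{budget}. So let $i+K$ be the first of them that overshoots. Then $u_{i+K}=u_{i+1}+o(1)$, and \eqref{step} gives
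$$r_{i+K}\geq\Big(\frac{1+\beta}2-o(1)\Big)\alpha_{i+K}\geq(1+\beta-o(1))2^{-b_K}h.$$
Adding the lengths of the steps $i+1,\dots,i+K-1$ and using \eqref{budget}, we get
$$\beta\geq\sum_{j=1}^K2^{-b_j}+2^{-b_K}\beta-o(1).$$
On the other hand, $b_{K+j}\geq b_K+b_j$ implies
$$S(t)\leq\sum_{j=1}^K2^{-b_j}+2^{-b_K}S(t).$$
Therefore $(1-2^{-b_K})(S(t)-\beta)\leq o(1)$. This contradicts $b_K\geq1$ and $\beta\leq\beta^*<S(t)$, and \eqref{claim} is proved.

Since $b_j+1>j/t$, repeated use of \eqref{claim} gives $m_k\geq k/t-O(1)$ along a sequence of indices with gaps at most $J$. By monotonicity, the same holds for all $k$. As $r_k<2^{1-m_k}$, it remains to let $t$ decrease to $\rho(\beta^*)$.
\end{proof}

Our first main result says that this bound is exact for each individual problem.

\begin{theorem}\label{th-worst}
Suppose that $\int_0^1w(s)s^{-1}\,ds<\infty$, as is the case for locally H\"older gradients. Then every number in $(0,2^{-1/\rho(\beta^*)})$ is the limit of $\|x_k\|^{1/k}$ for runs starting arbitrarily close to $0$. Consequently, with the supremum taken over all infinite runs converging to $0$,
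$$\sup\ \limsup_{k\to\infty}\|x_k\|^{1/k}=2^{-1/\rho(\beta^*)}\in\big[\tfrac14,\tfrac12\big).$$
If $\Lambda(0)$ has $n+1$ elements, this number is $2^{-1/(1-\rho(\lambda_{\min}))}$.
\end{theorem}

\begin{proof}
Fix $0<t<\rho(\beta^*)$, so that $S(t)<\beta^*$. For a large integer $m$, put
$$h_k=2^{-m-\lfloor k/t\rfloor},\qquad R_k=\sum_{l\geq k}h_l.$$
Then $2\leq h_k/h_{k+1}\leq2^{\lceil1/t\rceil}$. Using also the superadditivity of the integer part, we have
$$1+2^{-\lceil1/t\rceil}\leq R_k/h_k\leq1+S(t).$$
Choose $\eta>0$ with $2\eta\leq2^{-\lceil1/t\rceil}$ and $3\eta\leq\beta^*-S(t)$. Constants in this proof may depend on $t$ and $\eta$, but not on $m$.

Take a unit vector $u^*$ with $\beta(u^*)=\beta^*$, and consider the iteration with prescribed steps
$$x_0=r_0u^*,\qquad x_{k+1}=x_k+h_kd(x_k).$$
Regard $E_k=(r_k-R_k)/h_k$ as a function of $r_0$. If $|E_k|\leq\eta$, then
\begin{equation}\label{window}
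1+\eta\leq r_k/h_k\leq1+\beta^*-2\eta,
\end{equation}
and \eqref{dir} gives
$$E_{k+1}=\frac{h_k}{h_{k+1}}E_k+O(w(h_k)),\qquad\|u_{k+1}-u_k\|=O(w(h_k)).$$
For large $m$, therefore, $E_k=\eta$ implies $E_{k+1}>\eta$, and $E_k=-\eta$ implies $E_{k+1}<-\eta$. The map $d$ is continuous on $B_{\bar r}\setminus\{0\}$. By induction and the intermediate value theorem, there are nested compact intervals of values of $r_0$, the $k$th of which is mapped by $E_k$ onto $[-\eta,\eta]$. Choose $r_0$ in their intersection. Then \eqref{window} holds for every $k$.

The integral condition implies that $\sum_kw(h_k)\to0$ as $m\to\infty$. So for large $m$ we have $\beta(u_k)\geq\beta^*-\eta$, and hence $1\leq r_k/h_k\leq1+\beta(u_k)-\eta$, for all $k$. The only power of two compatible with \eqref{step} is then $\alpha(x_k)=h_k$. Thus $\{x_k\}$ is a run of Algorithm X, and $r_k^{1/k}\to2^{-1/t}$. The remaining statements follow from Theorem~\ref{th-upper} and Lemma~\ref{lem-mult}.
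\end{proof}

\begin{remark}
For the max-mean loss, $\lambda^*$ gives the weights of the groups that tie at the solution. With $n+1$ such groups, the worst-case rate sees nothing of the data except the smallest weight. For each integer $q\geq2$, it equals $2^{-q/(q-1)}$ exactly when
$$\frac1{2^q-1}\leq\lambda_{\min}\leq\frac2{2^q-1}.$$
\end{remark}

We turn to typical runs. Dropping the error terms in \eqref{step} and \eqref{drift} leads to a scalar recursion with a parameter $\beta\in(0,1)$:
\begin{equation}\label{scalar}
\zeta_{k+1}=\zeta_k-\operatorname{sgn}(\zeta_k)2^{-m_k},\qquad 2^{m_k}\zeta_k\in\Big[\beta-2,\frac{\beta-2}2\Big)\cup\Big(\frac{1+\beta}2,1+\beta\Big].
\end{equation}
For $\zeta_k\neq0$, the second condition determines the integer $m_k$, and $|\zeta_{k+1}|<|\zeta_k|$. Recall that $\zeta$ is \textbf{normal} (in base two) if the sequence $2^j\zeta$ is equidistributed modulo $1$. Almost every real number is normal.

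\begin{theorem}\label{th-scalar}
If $\zeta_0$ is normal, then the exponents in \eqref{scalar} satisfy $k/m_k\to\delta(\beta)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: reduction to an integral.} On $Y=[\beta-2,\beta+1]$, define the digit $D(y)$ to be $1$ if $y>\frac{1+\beta}2$, to be $-1$ if $y<\frac{\beta-2}2$, and to be $0$ otherwise. The map
$$Ty=2(y-D(y))$$
sends $Y$ into itself. Since $\zeta_0$ is irrational, no $\zeta_k$ vanishes. By induction, the orbit of $y_0=2^{m_0}\zeta_0$ has nonzero digits exactly at the times $m_k-m_0$, when it is at $2^{m_k}\zeta_k$. We have to find the frequency of these times.

Modulo $2$, the map $T$ is the doubling map, so the orbit of $y_0$ is equidistributed in $\mathbb{R}/2\mathbb{Z}$. Let $F=(\beta-1,\beta)$. A point of $Y$ that is congruent modulo $2$ to a point of $F$ lies in $F$. Hence the first return time $\tau(y)$ of $y\in F$ to $F$ is the same for $T$ as for the doubling map. The latter is ergodic, so Kac's formula gives $\frac12\int_F\tau=1$.

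Let $W(y)$ be the number of nonzero digits along $y,Ty,\dots,T^{\tau(y)-1}y$. For each $L$, the functions $W1_{\{\tau\leq L\}}$ and $(\tau-W)1_{\{\tau\leq L\}}$, extended by zero outside $F$, are step functions on $\mathbb{R}/2\mathbb{Z}$. Apply equidistribution to them and let $L\to\infty$. We find that the nonzero digits have lower frequency at least $\frac12\int_FW$, and the zero digits have lower frequency at least $\frac12\int_F(\tau-W)$. These two numbers add up to one. Hence
$$\lim_{k\to\infty}\frac k{m_k}=\frac12\int_FW.$$
The reflection $y\mapsto-y$ exchanges the parameters $\beta$ and $1-\beta$. By Lemma~\ref{lem-delta}, it is thus enough to prove that $\int_0^\beta W=\frac12A(\beta)$.

\textbf{Step 2: the level sets of $W$.} Suppose that an orbit is at the point $2y$, where $y\in(\frac{\beta-1}2,\beta]$. If $y<\beta/2$, it is in $F$. If $y>\beta/2$, it stays outside $F$ and produces zeros until it reaches $2^gy\in(\frac{1+\beta}2,1+\beta]$, for some $g\geq1$. It then produces the digit $1$ and moves to $2y'$, where $y'=2^gy-1\in(\frac{\beta-1}2,\beta]$.

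We reverse this passage. For $y\in[\frac{\beta-1}2,\beta]$, let $g(y)\geq1$ be the integer for which
$$V(y)=2^{-g(y)}(1+y)\in(\beta/2,\beta].$$
Then $V$ maps $(\frac{\beta-1}2,\beta]$ bijectively onto $(\beta/2,\beta]$, and it inverts $y\mapsto y'$. Put
$$H=\Big(\frac{\beta-1}2,\frac\beta2\Big],\qquad\ell_k(y)=\sum_{i=0}^{k-1}g(V^iy),\qquad\ell_0=0.$$
Since $Ty=2y$ on $(0,\beta)$, we have $W=0$ on $(0,\beta/2)$. For $k\geq1$, the set $\{y\in(0,\beta)\mid W(y)=k\}$ is $V^k(H)$, up to a null set. These sets fill almost all of $(\beta/2,\beta)$, because $\tau$ is finite almost everywhere. As $V^k$ is injective on $H$ and piecewise affine with slope $2^{-\ell_k}$,
\begin{equation}\label{twosums}
\frac\beta2=\int_H\sum_{k\geq1}2^{-\ell_k(y)}\,dy,\qquad\int_0^\beta W=\int_H\sum_{k\geq1}k\,2^{-\ell_k(y)}\,dy.
\end{equation}

\textbf{Step 3: the sequences $\ell_k(y)$.} By induction,
$$2^{\ell_k(y)}V^ky=y+\sum_{i=0}^{k-1}2^{\ell_i(y)}.$$
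So for $k\geq1$, $\ell_k(y)$ is the least integer $\ell$ such that $2^\ell\beta$ is at least the right side. A second induction shows that $\ell_k$ is nondecreasing in $y$. Moreover, $V(\beta)=V(\frac{\beta-1}2)$ and $g(\beta)=g(\frac{\beta-1}2)+1$. Hence $\ell_k$ varies by exactly one over its whole domain.

For $y\in H$ and $i,j\geq1$, we have $V^iy\geq y$ and $\ell_{i+j}(y)=\ell_i(y)+\ell_j(V^iy)$. Therefore
\begin{equation}\label{almost}
\ell_i(y)+\ell_j(y)\leq\ell_{i+j}(y)\leq\ell_i(y)+\ell_j(y)+1.
\end{equation}
Such sequences are classified by a standard argument (compare~\cite{gll}), which we include. By Fekete's lemma, applied to $\ell_k$ and to $\ell_k+1$, the limit $\gamma=\lim\ell_k(y)/k$ exists and
$$k\gamma-1\leq\ell_k(y)\leq k\gamma.$$
It does not depend on $y$. The equalities $\ell_i(y)=i\gamma$ and $\ell_j(y)=j\gamma-1$ cannot both occur, since \eqref{almost} would give $ij\gamma\leq\ell_{ij}(y)\leq ij\gamma-1$. So for each $y\in H$, either $\ell_k(y)=\lfloor k\gamma\rfloor$ for all $k\geq1$, or $\ell_k(y)=\lceil k\gamma\rceil-1$ for all $k\geq1$.

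Since $|H|=\frac12$ and $\beta<1$, the first identity in \eqref{twosums} forces $\gamma>1$. Put $t=1/\gamma$, and let $\vartheta$ be the proportion of $H$ on which the first alternative fails. Then \eqref{twosums} reads
$$\beta=(1-\vartheta)S(t)+\vartheta S(t+),\qquad2\int_0^\beta W=(1-\vartheta)Q(t)+\vartheta Q(t+).$$
By the definition of $A$, the last expression is $A(\beta)$.
\end{proof}

The rescaled recursion is expanding, so a nonlinear run need not follow the scalar orbit that starts from $r_0$. We will show that most runs take exactly the steps of some other scalar orbit, whose starting point is normal. This requires a bound on the derivative of $e$.

\begin{theorem}\label{th-sobolev}
Under \textbf{(H3)}, for all small $R$, the map $e$ is of class $W^{1,1}$ on the interior of $B_R$, and
$$\int_{B_R}\|\nabla e\|\leq CR^{n+1}.$$
\end{theorem}

\begin{proof}
By \eqref{dir}, $\|e\|\leq CR^2$ on $B_R$.

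In case (a), \eqref{sub} shows that the restriction of $e$ to a fixed small ball is definable in the o-minimal structure $\mathbb{R}_{\rm an}$. By monotonicity and uniform finiteness in such structures~\cite{dm}, the members of a definable family of functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces. Apply this to the components of $e$ on lines parallel to the axes. Being continuous, these functions are absolutely continuous, and their variation on each chord of $B_R$ is at most $CR^2$. Integrating over the chords gives the result.

In case (b), let $x\to0$, so that $p(x)\to0$. The solution $\lambda$ of the QP is eventually supported on $\Lambda(0)$, and $\sum_j\lambda_j\nabla f_j(0)\to0$. By Lemma~\ref{lem-mult}, $\lambda\to\lambda^*$, whose entries are positive. So for small $x$, all $n+1$ linearizations indexed by $\Lambda(0)$ agree at $p(x)$. Fix $i\in\Lambda(0)$, and let $\phi=(f_j-f_i)_{j\in\Lambda(0)\setminus\{i\}}$. Then $\phi(0)=0$, the Jacobian $\nabla\phi(0)$ is invertible, and
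$$e(x)=\nabla\phi(x)^{-1}\big(\nabla\phi(x)x-\phi(x)\big).$$
On $B_R$, the first factor is bounded and Lipschitz, and the second is $O(R^2)$ and $CR$-Lipschitz. Hence $e$ is $CR$-Lipschitz on $B_R$.
\end{proof}

We also use the following consequence of the pointwise maximal inequality for Sobolev functions (see e.g.~\cite[Section 6.6]{eg} and~\cite{haj}). If $B\subset\mathbb{R}^n$ is a ball, $e\in W^{1,1}(B;\mathbb{R}^n)$ and $L>0$, then $e$ is $L$-Lipschitz on the complement in $B$ of a Borel set of measure at most $C_nL^{-1}\int_B\|\nabla e\|$.

\begin{theorem}\label{th-shadow}
Under \textbf{(H3)}, for all small $R$, there is a set $\Omega_R\subset B_R$ with
$$|B_R\setminus\Omega_R|\leq CR^{1/3}|B_R|$$
such that every run starting in $\Omega_R$ is infinite and has the following properties.
\begin{enumerate}
\item[(i)] The vectors $v_k$ converge to a limit $v$, and $\|v-u_0\|\leq CR^{2/3}$.
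\item[(ii)] The exponents $m_k$ are those of \eqref{scalar} with parameter $\beta(v)$ and starting point $\xi=\sum_{k\geq0}s_k\alpha_k$.
\item[(iii)] The number $\xi$ is normal.
\end{enumerate}
\end{theorem}

\begin{proof}
We work with the measure $d\nu=\|x\|^{1-n}dx$, which is $dr\,du$ in polar coordinates. Put $\varepsilon_m=2^{-m/3}$. Only exponents with $2^{-m}\leq2R$ occur, so $\varepsilon_m$ is as small as we wish.

\textbf{Step 1: good points.} Fix $m$, and write $\alpha=2^{-m}$ and $\varepsilon=\varepsilon_m$. The Borel set
$$X_m=\{x\in B_{\bar r}\setminus\{0\}\mid\alpha(x)=\alpha\}$$
lies in the shell $\alpha/2<\|x\|<2\alpha$. By Theorem~\ref{th-sobolev}, $e$ is $\varepsilon^2$-Lipschitz on $B_{2\alpha}$ outside a set of Lebesgue measure at most $C\varepsilon^{-2}\alpha^{n+1}=C\varepsilon\alpha^n$. Remove this set from $X_m$. Remove also the points $ru$ for which $r/\alpha$ is within $\varepsilon$ of one of the numbers $\frac12(1+\beta(u))$, $1$ and $1+\beta(u)$. The remaining set $\Gamma_m$ satisfies
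\begin{equation}\label{bad}
\nu(X_m\setminus\Gamma_m)\leq C\varepsilon_m2^{-m}.
\end{equation}
The errors in \eqref{step} are $O(\varepsilon^3)$. So for $ru\in\Gamma_m$,
\begin{equation}\label{margin}
\frac{1+\beta(u)}2+\varepsilon\leq\frac r\alpha\leq1+\beta(u)-\varepsilon,\qquad|r-\alpha|\geq\varepsilon\alpha.
\end{equation}
Split $\Gamma_m$ into $\Gamma_m^+$ and $\Gamma_m^-$ according to the sign of $r-\alpha$.

\textbf{Step 2: a good step hardly compresses $\nu$.} Let $\Psi(x)=x+\alpha d(x)$. We claim that $\Psi$ is injective on each of $\Gamma_m^\pm$, and that
\begin{equation}\label{distort}
\nu(E)\leq(1+C\varepsilon_m)\,\nu(\Psi(E))
\end{equation}
for every Borel subset $E$ of one of them.

We compare $\Psi$ with $P(ru)=(r-\alpha)u$, which is injective and preserves $\nu$ on each of $\Gamma_m^\pm$. With $U(y)=y/\|y\|$,
$$\Psi(x)-P(x)=\alpha\big(U(x)-U(x-e(x))\big)=\alpha\int_0^1\nabla U(x-se(x))\,e(x)\,ds.$$
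On $\{\|y\|\geq\alpha/4\}$, the Jacobian $\nabla U$ is bounded by $C/\alpha$ and is $C/\alpha^2$-Lipschitz. Since $\|e\|\leq C\alpha^2$ on $\Gamma_m$, the map $\Psi-P$ is bounded by $C\alpha^2$ and is $C\varepsilon^2$-Lipschitz there.

If $x=ru$ and $x'=r'u'$ lie in the same set $\Gamma_m^\pm$, then $(r-\alpha)(r'-\alpha)\geq\varepsilon^2rr'/4$. Hence
$$\|P(x)-P(x')\|^2=(r-r')^2+(r-\alpha)(r'-\alpha)\|u-u'\|^2\geq\frac{\varepsilon^2}4\|x-x'\|^2.$$
Also $\|P(x)\|\geq\varepsilon\alpha$. It follows that
$$\|\Psi(x)-\Psi(x')\|\geq(1-C\varepsilon)\|P(x)-P(x')\|,\qquad\|\Psi(x)\|\leq(1+C\varepsilon)\|P(x)\|.$$
So $\Psi$ is injective on $\Gamma_m^\pm$. The map $P\circ\Psi^{-1}$ is $(1+C\varepsilon)$-Lipschitz, and it raises the weight $\|\cdot\|^{1-n}$ by a factor of at most $1+C\varepsilon$. The area formula now gives \eqref{distort}.

\textbf{Step 3: recovering the history of a run.} Say that a run from $B_R\setminus\{0\}$ is good before time $k$ if $x_l\in\Gamma_{m_l}$ for all $l<k$. For such a run, $r_{l+1}\geq\varepsilon_{m_l}\alpha_l/2>0$ for $l<k$. Set
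$$\xi_k=\sum_{l<k}s_l\alpha_l,\qquad\zeta_l=z_k+\xi_k-\xi_l\quad(0\leq l\leq k).$$
Since the exponents increase strictly, summing \eqref{drift} gives
\begin{equation}\label{close}
\|v_k-v_l\|\leq C\varepsilon_{m_l}^2,\qquad|\zeta_l-z_l|\leq C\varepsilon_{m_l}^3\alpha_l.
\end{equation}
These errors are negligible against the margins in \eqref{margin}, because $\beta$ is Lipschitz. Hence $\zeta_0,\dots,\zeta_k$ obey \eqref{scalar} exactly, with parameter $\beta(v_k)$, signs $s_l$ and exponents $m_l$.

Call $(m_0,\dots,m_{k-1};s_0,\dots,s_k)$ the history of the run up to time $k$. The triple $(\xi_k,x_k,s_k)$ determines the history. Indeed, it determines $z_k$, $v_k$ and $\zeta_0=z_k+\xi_k$, hence the scalar orbit, and $k$ is the only time at which this orbit equals $z_k$.

We deduce that for every real $\theta$ and every Borel set $Z$,
\begin{equation}\label{key}
\nu\left\{x_0\in B_R\ \middle|\ \begin{array}{l}\text{for some }k\text{, the run is good before time }k,\\ \xi_k=\theta\text{ and }x_k\in Z\end{array}\right\}\leq C\nu(Z).
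\end{equation}
To see this, split the set in \eqref{key} according to the history $\omega$; there are countably many histories. Let $Z_\omega\subset Z$ be the set of endpoints $x_k$ reached with history $\omega$. The history fixes which set $\Gamma_{m_l}^\pm$ contains each $x_l$, $l<k$. By \eqref{distort}, the starting points with history $\omega$ have measure at most $\prod_l(1+C\varepsilon_{m_l})\nu(Z_\omega)\leq C\nu(Z_\omega)$. Each point lies in at most two of the sets $Z_\omega$, one for each value of $s_k$. Summing over $\omega$ proves \eqref{key}.

\textbf{Step 4: most runs are always good.} If a run is not always good, let $k$ be the first time with $x_k\notin\Gamma_{m_k}$, and let $m=m_k$. Then $x_k\in X_m\setminus\Gamma_m$, and $\xi_k$ is one of the at most $CR2^m$ multiples of $2^{-m}$ in $[-4R,4R]$. By \eqref{bad} and \eqref{key}, the starting points of such runs have $\nu$-measure at most
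$$\sum_{m:\,2^{-m}\leq2R}CR2^m\,\varepsilon_m2^{-m}\leq CR^{4/3}.$$
Their Lebesgue measure is therefore at most $CR^{n+1/3}$.

For a run that is always good, \eqref{close} gives (i). Letting $k\to\infty$, we see that \eqref{close} also holds with $v$ in place of $v_k$ and with $\zeta_l=\xi-\xi_l$. Together with \eqref{margin}, this gives (ii).

\textbf{Step 5: normality.} Let $I$ be an interval of length $2^{-m}$, and consider an always good run with $\xi\in I$. Let $k$ be the first time with $m_k\geq m$. Then $x_k\in B_{2^{1-m}}$, and $\xi_k$ is a multiple of $2^{-m}$ within distance $2^{1-m}$ of $I$. There are at most six such multiples, and $\nu(B_{2^{1-m}})\leq C2^{-m}$. By \eqref{key}, the starting points of these runs have $\nu$-measure at most $C|I|$.

Thus the image of $\nu$, restricted to the always good starting points, under $x_0\mapsto\xi$ is absolutely continuous. So (iii) holds after a null set is removed.
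\end{proof}

Our second main result follows.

\begin{theorem}\label{th-typical}
Under \textbf{(H3)}, for all starting points in $B_R$ outside a fraction $O(R^{1/3})$, the run approaches $0$ along a line $\mathbb{R}v$, where $\|v\|=1$ and $\|v-x_0/\|x_0\|\|=O(R^{2/3})$, and
$$\lim_{k\to\infty}\|x_k\|^{1/k}=\lim_{k\to\infty}\Phi(x_k)^{1/k}=2^{-1/\delta(\beta(v))}\in\big[\tfrac18,\tfrac14\big).$$
The limit equals $\frac18$ if and only if
$$\frac12\leq\frac{\Phi'(0;v)}{\Phi'(0;-v)}\leq2.$$
\end{theorem}

\begin{proof}
For $x_0\in\Omega_R$, Theorems~\ref{th-scalar} and~\ref{th-shadow} give $k/m_k\to\delta(\beta(v))$. Both $\|x_k\|$ and $\Phi(x_k)$ are comparable to $2^{-m_k}$, which proves the formula. The condition on the slopes means that $\beta(v)\in[\frac13,\frac23]$, so the rest follows from Lemma~\ref{lem-delta}.
\end{proof}

\begin{remark}
For $n\geq2$ the unit sphere is connected, so $\beta$ takes the value $\frac12$. Hence, for every problem covered by the theorem, the proportion of starting points in $B_R$ with rate exactly $\frac18$ stays bounded away from zero as $R\to0$. The corresponding frequency $\frac13$ is the classical density of nonzero digits in signed binary expansions of minimal weight (see~\cite{dk,reit}). The case $\beta=\frac12$ of our map $T$ is, after rescaling, the map with parameter $\eta=\frac43$ in~\cite{dk}.
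\end{remark}

\begin{remark}
If the $f_j$ are affine near $0$, all error terms vanish, and $z_k$ obeys \eqref{scalar} with parameter $\beta(u_0)$. The formula of Theorem~\ref{th-typical} then holds for every small $x_0$ whose norm is normal, hence almost everywhere near $0$. For nonlinear $f_j$, we do not know whether the exceptional set is always null.
\end{remark}

\section{Conclusions}

Near a sharp minimizer, the algorithm of Xu and Xuan writes its distance to the solution in signed binary digits, with a rounding rule set by the two slopes along its line of approach. We have computed the resulting cost. Asymptotically, each bit of accuracy takes $\rho(\beta^*)\in[\frac12,1)$ quadratic programs in the worst case and $\delta(\beta(v))\in[\frac13,\frac12)$ for a typical run, whatever the dimension, the number of groups and the conditioning. The analysis is local and uses sharpness throughout; the exact rates at minimizers that are not sharp remain open.

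\end{document}
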